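# Sharp limits on model reduction for a random harmonic chain driven at one end

Claude

*Autonomous unpublished manuscript*

> **ABSTRACT:** We determine, up to constant factors, how many states are needed to reproduce the response of a semi-infinite harmonic chain that is driven and observed at its end. The masses are equal. The spring compliances are independent and identically distributed, bounded away from zero and infinity, with mean one and variance $\delta^2>0$. For a long horizon $T$ and an induced $\mathcal L_2[0,T]$ error $\varepsilon$ between $\exp(-T^{1/8})$ and $T/\log^9T$, the least order is of size $\delta^{-1}\sqrt{T\log(1+1/\varepsilon)}$, in expectation and in probability. Undamped oscillators attain this order. Damped, unstable, time-varying and continuous nonlinear models cannot improve on it.

## 1 Introduction

Much of nonequilibrium statistical mechanics depends on replacing a large environment by a few variables. The standard example is a particle attached to a harmonic chain, which acts on the particle through a memory kernel [2]. One would like to know how many variables are needed to reproduce this action for a given time and to a given accuracy.

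Reynolds [1], building on finite-horizon work such as [3], treats coarse graining as model reduction in the induced $\mathcal L_2[0,T]$ norm. When every position and momentum is driven and measured, he finds a relative error of order $1/r$ for an $r$-state model of a homogeneous chain with soft springs. He observes numerically that random springs barely change the Hankel singular values (HSV). He also notes that other experiments may scale differently, and proposes disordered systems as a target for the method.

For a bath coupled at one point, very strong reductions have since been established. Thoenniss, Vilkoviskiy and Abanin [4] show that polylogarithmically many damped modes suffice for analytic spectral densities. Huang et al. [5] allow isolated singularities. For the homogeneous chain they obtain $O(\log^2(1/\varepsilon))$ modes at small error $\varepsilon$, independently of $T$. Polylogarithmic lower bounds for gapless baths appear in [6]. For random chains, the closest work we know is that of Marklof, Tourigny and Wolowski [7]. They find the convergence rate of Padé approximants at a fixed complex frequency, for continued fractions with gamma-distributed coefficients. This does not determine the best order for a given horizon.

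We show that for the random chain probed at its end, and in the range stated in the abstract, the best order is of size

$$R=\frac1\delta\sqrt{T\log\Big(1+\frac1\varepsilon\Big)}. \tag{1}$$

Within that range, the optimal error therefore falls like $T/(\delta r)^2$ until $r$ is of order $\sqrt T/\delta$. Beyond that point its logarithm is of order $-\delta^2r^2/T$. So for this experiment the algebraic rate improves from the $1/r$ of [1] to $1/r^2$, and no further. The resemblance between random and homogeneous chains also disappears. At fixed accuracy one needs order $\sqrt T$ states and the other needs boundedly many. On sufficiently long horizons, weak disorder is the most expensive.

The origin of (1) is the localization length at frequency $\omega$, which is of order $(\delta\omega)^{-2}$ [8]. The same scale governs heat conduction in random chains [9]. Waves with $\omega\lesssim1/(\delta\sqrt T)$ travel for the whole experiment, and resolving that band takes $\sqrt T/\delta$ modes. This count is only a heuristic. The same waves travel in the homogeneous chain, where a single dashpot reproduces their effect. A proof must show that the disorder returns this many independent signals to the sensor.

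Section 2 describes the system and collects the tools. Section 3 states the main theorem and proves the upper and lower bounds. The appendices contain the proofs of the transfer matrix estimates, of a count of resonances, and of a sparse approximation lemma.

## 2 A short tutorial on the driven chain

### 2.1 The Chain and Its Hankel Operator

• **The experiment**

Unit masses $j=1,2,\dots$ have velocities $v_j$. Spring $j$ joins sites $j-1$ and $j$, has stiffness $k_j$, and carries the force $f_j$. We prescribe the velocity of site $0$ and measure the force there:

$$\dot f_j=k_j(v_{j-1}-v_j),\qquad \dot v_j=f_j-f_{j+1},\qquad v_0=u,\qquad y=f_1 .$$

The initial state is zero. The compliances $\chi_j=1/k_j$ are independent and identically distributed, with

$$\kappa^{-1}\le\chi_j\le\kappa,\qquad \mathbb E\chi_j=1,\qquad \operatorname{Var}\chi_j=\delta^2>0. \tag{2}$$

No density is assumed. After a change of time unit, the random springs of [1] satisfy (2) with $\kappa=2$.

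Unless we say otherwise, $c$ and $C$ denote positive constants that depend only on $\kappa$. Thresholds implicit in "for large $T$" may depend on the law of $\chi_1$. We write $\hat u(\omega)=\int e^{i\omega t}u(t)\,dt$, $\hat\nu(t)=\int e^{i\omega t}d\nu(\omega)$ and $\operatorname{sinc}x=(\sin x)/x$. Schatten norms are denoted $\|\cdot\|_{S_p}$.

In the variables $(\sqrt{\chi_1}f_1,v_1,\sqrt{\chi_2}f_2,v_2,\dots)$ the system matrix is skew-symmetric. A diagonal unitary transforms it into $i\mathbf J$, where $\mathbf J$ is the Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt{k_1},\sqrt{k_2},\sqrt{k_2},\sqrt{k_3},\sqrt{k_3},\dots$. Let $e_0,e_1,\dots$ be the standard basis, and let $\mu$ be $k_1$ times the spectral measure of $\mathbf J$ at $e_0$. The input-output operator $G$ is causal convolution with $g=\hat\mu$. The measure $\mu$ is even, has mass at most $\kappa$, and is supported in $[-2\sqrt\kappa,2\sqrt\kappa]$.

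• **Reduced models**

**Definition 2.1.1** The optimal order $r_*(T,\varepsilon)$ is the least state dimension of a real linear time invariant system $\tilde G$ with $\|G-\tilde G\|<\varepsilon$ in the induced $\mathcal L_2[0,T]$ norm. The system $\tilde G$ may be unstable, may have feedthrough, and may depend on all the springs.

Let $\Gamma$ be the Hankel operator on $\mathcal L_2[0,T/2]$ with kernel $g(t+t')$. Up to a reflection and a shift, it is the block of $G$ that maps inputs on $[0,T/2]$ to outputs on $[T/2,T]$.

**Theorem 2.1.2** (see [10, 11]) Suppose that, for inputs supported in $[0,T/2]$, a model's output on $[T/2,T]$ is determined by a state in $\mathbb R^r$ that depends continuously on the input. Then its error on some unit input is at least $\sigma_{r+1}(\Gamma)$.

Indeed, the Borsuk–Ulam theorem gives a unit $u$ in the span of the first $r+1$ singular vectors such that $u$ and $-u$ produce the same state.

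We use this bound in place of the discounted lower bound of [1, Appendix A], which does not hold as stated. For one integrator and $r=0$, that bound tends to $T$ as the discount tends to zero, whereas the integrator has norm $2T/\pi$.

### 2.2 Orthogonal Polynomials

Let $p_n$ be the orthonormal polynomials of $\mu$, with $p_{-1}=0$. Write

$$p_{2j}=(-1)^j\sqrt{\chi_{j+1}}\,P_j,\qquad p_{2j-1}=(-1)^{j-1}Q_j. \tag{3}$$

The three-term recurrence becomes $(P_j,Q_j)^{\mathsf T}=\mathbf\Pi_j(1,0)^{\mathsf T}$, where

$$\mathbf\Pi_j=\mathbf M_j\cdots\mathbf M_1,\qquad \mathbf M_j(\omega)=\begin{pmatrix}1&-\omega\\0&1\end{pmatrix}\begin{pmatrix}1&0\\\omega\chi_j&1\end{pmatrix}.$$

Put $\rho_j=(P_j^2+Q_j^2)^{1/2}$. By the Christoffel–Darboux formula [12], the reproducing kernel for polynomials of degree less than $2L$ is

$$K_L(\omega,x)=\sum_{n<2L}p_n(\omega)p_n(x)=\frac{Q_L(\omega)P_L(x)-P_L(\omega)Q_L(x)}{\omega-x}. \tag{4}$$

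With $K_L(x)=K_L(x,x)$, it follows that

$$|(\omega-x)K_L(\omega,x)|\le\rho_L(\omega)\rho_L(x),\qquad \kappa^{-1}\sum_{j<L}\rho_j(x)^2\le K_L(x)\le\kappa\sum_{j\le L}\rho_j(x)^2. \tag{5}$$

We quote two classical facts without proof.

**Theorem 2.2.1**

(a) If a positive measure $\mu'$ has the same moments as $\mu$ up to order $4L-2$, then every interval $I$ with endpoints $x,x'$ satisfies
$$|\mu(I)-\mu'(I)|\le K_L(x)^{-1}+K_L(x')^{-1}.$$

(b) Two such measures are the Gauss quadrature measure with $2L$ atoms, and $d\mu_L=d\omega/(\pi\rho_L(\omega)^2)$.

Part (a) is the Markov–Stieltjes inequality; see [13, §2.5] or [12, §7]. For (b), see [12, §6] and [14].

### 2.3 Estimates for Random Springs

Define $\xi(\omega)=(\delta\omega)^{-2}$. The next three lemmas are proved in Appendix A by standard methods.

**Lemma 2.3.1** There is $\omega_1=c\delta^2\le1/(2\kappa)$ such that the following hold for all $j\ge1$ and all real unit vectors $v$.

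(a) If $|x|\le1$ and $0\le y\le1$, then $\mathbb E\|\mathbf\Pi_j(x+iy)\|^8\le Ce^{Cj(y+\delta^2x^2)}$.

(b) If $0<\omega\le\omega_1$, then
$$\mathbb E|\mathbf\Pi_jv|^{-2}\le Ce^{Cj\omega^3},\qquad \mathbb E|\mathbf\Pi_jv|^{-1/2}+\mathbb E|\mathbf\Pi_jv|^{-3/2}\le Ce^{-j/(32\xi(\omega))}.$$
Moreover, $\mathbf M_j(\omega)$ turns $v$ counterclockwise through an angle in $[\omega/(2\kappa),2\kappa\omega]$.

(c) If $0<\omega\le3\sqrt\kappa$, then $\mathbb EK_j(\omega)^{-1/4}\le C'e^{-c'j\omega^2}$, where $c',C'>0$ depend on the law of $\chi_1$.

**Lemma 2.3.2** Let $L\ge0$, $|x|\le1$, $0<y\le1$ and $y\ge\delta^2x^2$. There is a random variable $Y_L(x,y)$, independent of $\chi_1,\dots,\chi_L$, such that
$$\int\frac{y\,\rho_L(\omega)^2}{(\omega-x)^2+y^2}\,d\mu(\omega)\le Y_L(x,y),\qquad \mathbb EY_L(x,y)^4\le C.$$

**Lemma 2.3.3** For every realization and every $W>0$, we have $\mu([-W,W])\le CW$. There is $\beta=\beta(\kappa)\in(0,1/2)$ such that $\mu([2\beta W,W])\ge cW$ for $0<W\le1$.

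## 3 Reduction of the Random Chain

### 3.1 The Optimal Order

**Theorem 3.1.1** Assume (2) and let $0<\eta<1$. There is $T_0$, depending on $\eta$ and on the law of $\chi_1$, such that whenever
$$T\ge T_0,\qquad \exp(-T^{1/8})\le\varepsilon\le T/\log^9T,$$
we have, with $R$ as in (1),
$$\mathbb E\,r_*(T,\varepsilon)\le CR,\qquad \mathbb P\big(r_*(T,\varepsilon)\ge c_\eta R\big)\ge1-\eta .$$
Here $C$ depends only on $\kappa$, and $c_\eta>0$ only on $\kappa$ and $\eta$. The upper bound is attained with a skew-symmetric system matrix. The lower bound holds for every model covered by Theorem 2.1.2.

In particular, $\mathbb E r_*$ is comparable to $R$, and $c_\eta R\le r_*\le CR/\eta$ with probability at least $1-2\eta$.

Both bounds use the following count of resonances, proved in Appendix B. It says that the number of frequency bins carrying appreciable weight hardly depends on how narrow the bins are.

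**Theorem 3.1.2** Let $a,w\in(0,1]$, $W\ge a$, $\xi=\xi(W)$ and $\Lambda=\log(1/(aw))$. Put
$$I_q=[qa,(q+1)a),\qquad Z(W,a,w)=\sum_{q\ge W/a}\min\{1,\mu(I_q)/w\}.$$
If $\Lambda$ exceeds a threshold depending only on the law of $\chi_1$, then
$$\mathbb EZ\le CW\xi\log\Big(2+\frac1{w\xi}\Big)+C\Lambda^4 .$$

Call a bin in this sum *heavy* if $\mu(I_q)\ge w$, and *light* otherwise. There are at most $Z$ heavy bins, and the light bins have total mass at most $wZ$.

### 3.2 The Upper Bound

The light bins are handled by a deterministic lemma, proved in Appendix C.

**Lemma 3.2.1** Let $\nu$ be a finite positive measure and let $T,\varepsilon>0$. There is a linear combination of at most $CT\nu(\mathbb R)/\varepsilon$ exponentials $e^{i\omega t}$, with $\omega$ real, whose causal convolution operator on $\mathcal L_2[0,T]$ is within $\varepsilon$ of that of $\hat\nu$.

*Proof of the upper bound in Theorem 3.1.1*: Put $\ell=\log(1+1/\varepsilon)$, $w=\varepsilon/T$ and $a=\varepsilon/(8\kappa T^2)$. Choose $W$ so that
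$$\xi(W)=T/\varepsilon\quad\text{if }\varepsilon\ge1,\qquad \xi(W)=T/\ell\quad\text{if }\varepsilon<1 .$$
Then $\Lambda\ge\log T$, and $W\ge a$ for large $T$.

If $\varepsilon\ge1$, then $W\xi\le CR$, $w\xi=1$ and $\Lambda^4\le C\log^4T\le CR$. If $\varepsilon<1$, then $W\xi=R/\ell$, $\log(2+1/(w\xi))\le C\ell$ and $\Lambda^4\le C\sqrt T\le CR$. In both cases Theorem 3.1.2 gives $\mathbb EZ\le CR$.

By Lemma 2.3.3, $\mu$ has no atom at zero, so $g=2\operatorname{Re}\int_{(0,\infty)}e^{i\omega t}d\mu$. We split the integral into three parts and approximate each with operator error at most $\varepsilon/8$.

1. *Heavy bins.* Move the mass of each bin to its left endpoint. This uses at most $Z$ exponentials and changes the operator by at most $\kappa aT^2=\varepsilon/8$.

2. *Light bins.* Lemma 3.2.1 uses at most $CTwZ/\varepsilon=CZ$ exponentials.

3. *The remainder, which is supported in $(0,2W)$.* If $\varepsilon\ge1$, Lemmas 2.3.3 and 3.2.1 use at most $CTW/\varepsilon\le CR$ exponentials. If $\varepsilon<1$, then $WT=R$. Interpolate $\omega\mapsto e^{i\omega t}$ by a polynomial at $m=\lceil12R\rceil$ distinct points of $[0,2W]$, and integrate. This uses $m$ exponentials. For $t\le T$ the interpolation error is at most $(2R)^m/m!\le2^{-m}$. Since $m\ge c\sqrt T$, the operator error $\kappa T2^{-m}$ is below $\varepsilon/8$ for large $T$.

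Twice the real part of the resulting sum has error at most $3\varepsilon/4$. Each term is realized by one undamped oscillator with two states. Hence $r_*\le C(Z+R)$. $\square$

### 3.3 The Lower Bound

• **Moderate accuracy**

When the horizon exceeds the localization length, the low-frequency part of $\mu$ is concentrated in narrow resonances. As in Wiener's theorem on atoms, these keep the kernel from decaying. A fourth moment bound then shows that many singular values share the effect.

**Theorem 3.3.1** For $0<\eta<1$ there is $b=b(\kappa,\eta)\in(0,1)$ with the following property. Let $T$ be large, depending also on $\eta$. Suppose that $\xi=\xi(W)\le bT$ and $n=W\xi\ge\log^4T$. Then, with probability at least $1-\eta$,
$$\sigma_{r+1}(\Gamma)\ge bT/\xi\qquad\text{for all }r\le bn .$$

*Proof*: Numbered constants in this proof may depend on $\eta$. For large $T$, the frequency $W=1/(\delta^2n)$ is small, while $\xi=\delta^2n^2$ and $WT\ge n$ are large. Put
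$$h=1/W,\qquad d\nu=\operatorname{sinc}^2(h\omega/2)\,d\mu,\qquad N_p(t)=\sum_{q\in\mathbb Z}\nu\big([q/t,(q+1)/t)\big)^p .$$
Lemma 2.3.3 and a dyadic sum give $\nu(\mathbb R)\le CW=Cn/\xi$. For $p=2,4$ and $t\ge t'$ we have $N_p(t)\le CN_p(t')$, because each short interval lies in two adjacent long ones.

*Step 1: upper bounds on the scale $1/\xi$.* Let $m\ge0$ satisfy $W_m=2^mW\le\kappa^{-2}$, and put $y_m=\delta^2W_m^2=4^m/\xi$. At most $Cn2^{-m}$ grid intervals $J$ of length $y_m$ meet $[-W_m,W_m]$. Lemma 2.3.2 with $L=0$ gives $\mathbb E\mu(J)^4\le Cy_m^4$ for each of them.

Consider the grid intervals of length $1/\xi$ that meet $[-W_m,W_m]$ but, if $m\ge1$, miss $[-W_{m-1},W_{m-1}]$. They lie inside these $J$, and on them $d\nu\le C4^{-m}d\mu$. So they contribute at most $C2^{-m}n\xi^{-4}$ to $\mathbb EN_4(\xi)$.

The intervals not counted for any $m$ have total $\nu$-mass at most $CW^2$. They contribute at most $C\delta^{-8}\xi^{-4}\le Cn\xi^{-4}$ for large $T$. By Markov's inequality and Hölder's inequality $N_2\le N_1^{2/3}N_4^{1/3}$, with probability at least $1-\eta/2$,
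$$N_4(\xi)\le C_1n\xi^{-4},\qquad N_2(\xi)\le C_1n\xi^{-2}. \tag{6}$$

*Step 2: a lower bound on the scale $1/T$.* Let $Z=Z(\beta W,1/T,\gamma/\xi)$, with a constant $\gamma\in(0,1)$ to be chosen. For large $T$ we have $\log T\le\Lambda\le3\log T$. By Theorem 3.1.2, with probability at least $1-\eta/2$,
$$Z\le C\eta^{-1}n\log(2+1/\gamma).$$
The light bins then have mass at most $C\eta^{-1}\gamma\log(2+1/\gamma)W$.

The bins with $\beta WT\le q\le WT$ cover $[2\beta W,W]$. By Lemma 2.3.3, for a sufficiently small $\gamma=\gamma(\kappa,\eta)$ the heavy ones among them carry $\mu$-mass at least $cW$. They lie in $[0,2W]$, where $d\nu\ge c\,d\mu$. Cauchy–Schwarz gives
$$N_2(T)\ge cW^2/Z\ge c_2n\xi^{-2}. \tag{7}$$
From now on assume (6) and (7).

*Step 3: the Hilbert–Schmidt norm.* Fejér's identity reads
$$\int_{-t}^t\Big(1-\frac{|s|}t\Big)|\hat\nu(s)|^2ds=t\iint\operatorname{sinc}^2\frac{t(\omega-\omega')}2\,d\nu(\omega)\,d\nu(\omega').$$
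The kernel on the right is bounded below within a grid interval, and decays quadratically between grid intervals. Using the identity at $t$ and at $2t$, we obtain
$$ctN_2(t)\le\int_0^t|\hat\nu|^2\le CtN_2(t).$$
Put $\tau=T/4$ and $t_1=c_3T$, with $c_3<1/4$ small. Require $b\le c_3$, so that $\xi\le t_1$ and $h=\xi/n\le t_1/2$. Then
$$\int_{t_1}^{\tau}|\hat\nu|^2\ge cTN_2(T)-Ct_1N_2(\xi)\ge c_4Tn\xi^{-2}.$$

Convolution with $h^{-1}1_{[0,h]}$ is a contraction $\mathcal S:\mathcal L_2[0,\tau]\to\mathcal L_2[0,T/2]$. The operator $H=\mathcal S^\dagger\Gamma\mathcal S$ has kernel $\hat\nu(t+t'+h)$, and $\sigma_k(H)\le\sigma_k(\Gamma)$. Moreover,
$$\|H\|_{S_2}^2\ge\int_0^\tau s\,|\hat\nu(s+h)|^2ds\ge\frac{t_1}2\int_{t_1}^\tau|\hat\nu|^2\ge c_5\,n(T/\xi)^2. \tag{8}$$

*Step 4: the other Schatten norms.* Define $V:\mathcal L_2[0,\tau]\to L^2(\nu)$ by $Vu=\hat u$. Then $H=V^\dagger\mathcal UV$, where $(\mathcal UF)(\omega)=e^{-i\omega h}F(-\omega)$ is unitary because $\nu$ is even. Hence
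$$\|H\|_{S_1}\le\tau\nu(\mathbb R)\le CnT/\xi,\qquad \|H\|_{S_4}^4\le\operatorname{tr}(V^\dagger V)^4 .$$
Let $u_k$ be an orthonormal eigenbasis of $V^\dagger V$. For each grid interval $J$ of length $1/\tau$ and positive mass, put
$$\pi_{kJ}=\frac1{\tau\nu(J)}\int_J|\hat u_k|^2d\nu .$$
Parseval's identity gives $\sum_k\pi_{kJ}=1$. Also $\sum_J\pi_{kJ}\le C$. This follows from $\sup_J|F|^2\le\tau\int_J|F|^2+2\int_J|FF'|$ and $\|\hat u_k'\|_2\le\tau\|\hat u_k\|_2$.

The $k$th eigenvalue is $\sum_J\pi_{kJ}\,\tau\nu(J)$. Hölder's inequality therefore gives
$$\|H\|_{S_4}^4\le C\tau^4N_4(\tau)\le C_6\,n(T/\xi)^4 .$$

Finally, let $s_k=\sigma_k(H)\xi/T$. Splitting the sum in (8) at $k=r$ gives
$$c_5n\le\sum_ks_k^2\le(C_6rn)^{1/2}+Cn\,s_{r+1}.$$
If $b$ is small enough and $r\le bn$, then $s_{r+1}\ge b$. $\square$

• **High accuracy**

Modes localized deep in the chain carry too little spectral weight for the preceding argument. We reach them by constructing inputs that excite them individually. The inputs are interpolating polynomials multiplied by a window, as in the moment method of control theory [15].

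**Theorem 3.3.2** Let $T$ be large, $0<W\le\omega_1$, and $\theta=T/\xi(W)\ge C$. With probability at least $1-C\theta^{-1/4}$,
$$\sigma_{r+1}(\Gamma)\ge e^{-C_*\theta}\qquad\text{for all }r\le cWT,$$
where $C_*\ge1$ depends only on $\kappa$.

*Proof*: Write $\xi=\xi(W)\ge1$. There is $C_0=C_0(\kappa)\ge1$ such that
$$\mathbb EK_L(\omega)\le CL(1+\omega^2)^{C_0L}\qquad(\omega\in\mathbb R,\ L\ge1). \tag{9}$$
For $|\omega|\le1$ this follows from Lemma 2.3.1(a), and otherwise from $\|\mathbf M_j\|\le C\omega^2$. Put $M=\lfloor T/4\rfloor$ and $L=\lfloor M/(24C_0)\rfloor$.

*Step 1: selecting modes.* Let $\phi$ be the continuous argument of $P_L+iQ_L$ with $\phi(0)=0$. By (4), $\phi'=K_L/\rho_L^2>0$. By Lemma 2.3.1(b),
$$\omega L/(2\kappa)\le\phi(\omega)\le2\kappa\omega L\qquad(0\le\omega\le W).$$
Hence $cWT\le\int_D\phi'\le CWT$ for $D=[W/(8\kappa^2),W]$.

Fix $x\in D$. Cut $\{0,\dots,L\}$ into blocks of at most $\lceil\xi\rceil$ indices whose last indices are $j_l=L-l\lceil\xi\rceil$, $l\ge0$. For $j$ in block $l$, the ratio $\rho_j/\rho_{j_l}$ is at most $\|\mathbf M_{j_l}\cdots\mathbf M_{j+1}\|$, since these matrices have determinant one. By Lemma 2.3.1(a), its second moment is at most $C$. By Lemma 2.3.1(b), given $\chi_1,\dots,\chi_{j_l}$, the expectation of $(\rho_{j_l}/\rho_L)^{3/2}$ is at most $Ce^{-cl}$. Summing over blocks with (5) gives
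$$\mathbb E\,\phi'(x)^{3/4}\le C\xi^{3/4},\qquad\text{so}\qquad \mathbb E\big[\phi'(x);\ \phi'(x)<\xi\theta^3\big]\le CT\theta^{-1/4}.$$

Let $Y(x)=Y_L(x,1/\xi)$. It is independent of $\phi$, and $\mathbb P(Y(x)>\theta^{1/2})\le C\theta^{-2}$. Define
$$D_0=\{x\in D:\ \phi'(x)\ge\xi\theta^3,\ Y(x)\le\theta^{1/2}\}.$$
Then $\mathbb E\int_{D\setminus D_0}\phi'\le CWT\theta^{-1/4}$. With probability at least $1-C\theta^{-1/4}$, the set $\phi(D_0)$ therefore has measure at least $cWT$.

On that event, averaging over residues modulo $\pi$ gives $m\ge cWT$ distinct points $x_1,\dots,x_m\in D_0$ whose phases agree modulo $\pi$. By (4), the real polynomials
$$\psi_j=K_L(\cdot,x_j)/K_L(x_j)^{1/2}$$
are orthonormal in $L^2(\mu)$.

*Step 2: the inputs.* The function $\Phi(\omega)=(e^{i\omega}\operatorname{sinc}\omega)^M$ is the transform of a probability density on $[0,T/2]$. Since $\deg\psi_j<M$, there are complex-valued $u_j\in\mathcal L_2[0,T/2]$ with
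$$\hat u_j(\omega)=\psi_j(\omega)\,\Phi(\omega-x_j).$$
We have $|\Phi(\omega)-1|\le\min\{2,T|\omega|\}$. By (5) and Lemma 2.3.2,
$$\|\hat u_j-\psi_j\|^2_{L^2(\mu)}\le\frac{C\theta^2}{\phi'(x_j)}\int\frac{\rho_L(\omega)^2\,d\mu(\omega)}{(\omega-x_j)^2+\xi^{-2}}\le\frac{C\theta^2\xi\,Y(x_j)}{\phi'(x_j)}\le C\theta^{-1/2}. \tag{10}$$

*Step 3: their energy.* Bessel's inequality gives $\sum_j\psi_j^2\le K_L$. Thus
$$2\pi\sum_j\|u_j\|^2\le\int K_L(\omega)\sup_{|x|\le W}|\Phi(\omega-x)|^2\,d\omega .$$
By Lemma 2.3.1(a), the range $|\omega|\le2W$ contributes at most $CWLe^{C\theta}$ in expectation.

For $|\omega|>2W$, the inequality $\operatorname{sinc}^2s\le(1+s^2/3)^{-1}$ bounds the supremum by
$$(1+\omega^2/12)^{-M}\le(1+\omega^2)^{-M/12}.$$
By (9), this range contributes at most $CL\int(1+\omega^2)^{-M/24}d\omega\le CL/\sqrt T\le CLW$ in expectation. So, outside a further event of probability $e^{-\theta}$,
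$$\sum_j\|u_j\|^2\le me^{C_1\theta},\qquad C_1=C_1(\kappa). \tag{11}$$

*Step 4: counting ranks.* Let $U:\mathbb C^m\to\mathcal L_2[0,T/2]$ have columns $u_j$. The matrix $U^{\mathsf T}\Gamma U$, formed without complex conjugation, has entries $\int\hat u_j\hat u_l\,d\mu$. By (10),
$$U^{\mathsf T}\Gamma U=\mathbf I+\mathbf E,\qquad \|\mathbf E\|_{S_1}\le Cm\theta^{-1/4}\le m/8 .$$
Now truncate the singular value decompositions:

- After removal of a part of rank at most $m/4$, $\mathbf E$ has norm at most $1/2$.
- By (11), after removal of a part of rank at most $m/8$, $U$ has squared norm at most $8e^{C_1\theta}$.
- After removal of a part of rank at most $r$, $\Gamma$ has norm $\sigma_{r+1}(\Gamma)$.

So $\mathbf I$ is within $\frac12+8e^{C_1\theta}\sigma_{r+1}(\Gamma)$ of a matrix of rank at most $m/2+r$. If $r<m/2$, this distance must be at least one. $\square$

• **Completion of the proof of Theorem 3.1.1**

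Choose $\theta_0=\theta_0(\kappa,\eta)\ge1$ so that Theorem 3.3.2 applies, with failure probability at most $\eta$, whenever $\theta\ge\theta_0$.

If $2\varepsilon\le e^{-C_*\theta_0}$, take $\theta=C_*^{-1}\log(1/(2\varepsilon))$. Then $W=\delta^{-1}\sqrt{\theta/T}\le\omega_1$ for large $T$, and $WT\ge cR$.

Otherwise apply Theorem 3.3.1 with $\xi=bT/\max\{1,2\varepsilon\}$. Then $n=\sqrt\xi/\delta\ge c_\eta R$. The restriction $\varepsilon\le T/\log^9T$ gives $n\ge\log^4T$ for large $T$.

In both cases, with probability at least $1-\eta$,
$$\sigma_{r+1}(\Gamma)\ge2\varepsilon\qquad\text{for all }r\le c_\eta R. \tag{12}$$
Theorem 2.1.2 finishes the proof. $\square$

• **Two consequences**

First, Theorem 3.1.1 also holds for $N\ge3\sqrt\kappa\,T$ masses between two walls, the geometry of [1], with one wall driven. The spectral measure of that chain has the same moments as $\mu$ up to order $4N$. Taylor expansion of the kernels shows that the two operators differ by at most $2\kappa T16^{-N}$. This is absorbed by the margins in Section 3.2 and in (12).

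Second, on the event (12), every sum of complex exponentials within $\varepsilon$ of $g$ in $L^1[0,T]$ has more than $c_\eta R$ terms. Indeed, the $L^1$ norm of a kernel bounds the norm of its Hankel operator. This is the error criterion of [4, 5], so their polylogarithmic bounds do not extend to random chains.

## 4 Conclusions and Future Directions

Reynolds [1] stressed that the appropriate coarse graining depends on the experiment and on its duration. For a random chain probed at one end, Theorem 3.1.1 gives the dependence of the order on duration, accuracy and disorder, up to constants. Damping compresses the homogeneous chain to a number of states independent of $T$. For the random chain, neither damping nor time variation nor continuous nonlinearity saves more than a constant factor over undamped oscillators.

Several questions remain. We have not shown that $r_*/R$ converges, nor treated tolerances outside the stated range. Our reduced models are undamped but need not be passive. It would also be useful to know what replaces (1) for correlated or quasiperiodic springs.

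## Appendix A: Transfer matrix estimates

*Proof of Lemma 2.3.1*: Put $d=\chi_j-1$ and $\bar{\mathbf M}=\mathbb E\mathbf M_j$. Then
$$\mathbf M_j(x)(P,Q)^{\mathsf T}=\bar{\mathbf M}(x)(P,\,Q+xdP)^{\mathsf T}.$$

(a) For real $|x|\le1$, the matrix $\bar{\mathbf M}(x)$ preserves the norm on $\mathbb C^2$ with square $|P|^2+|Q|^2+x\operatorname{Re}(P\bar Q)$. This norm is uniformly equivalent to the Euclidean one. Expand its eighth power in $d$. The linear term has mean zero, so one step multiplies the expected eighth power by at most $1+C\delta^2x^2$. Replacing $x$ by $x+iy$ changes the matrix by $O(y)$, and so adds at most $Cy$ to this factor. Iteration proves (a).

(b) The turning angle is $\omega(\chi_j\cos^2\alpha+\sin^2\alpha)+O(\omega^2)$, where $\alpha$ is the argument of $v$. This proves the last assertion.

For the moments we use phase averaging, as in [16]. Write $\omega=2\sin(\vartheta/2)$ and $\zeta=e^{i\vartheta/2}P+iQ=|\zeta|e^{i\varphi}$. Then $|\zeta|$ is the norm used in (a). One step sends $\zeta$ to
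$$\zeta_+=e^{i\vartheta}(\zeta+i\lambda d\operatorname{Re}\zeta),\qquad \lambda=\omega/\cos(\vartheta/2).$$
Consequently
$$|\zeta_+/\zeta|^2=1+\lambda d\sin2\varphi+\lambda^2d^2\cos^2\varphi,\qquad \varphi_+-\varphi=\omega(1+d\cos^2\varphi)+O(\omega^2).$$
For $-2\le t\le0$, put $F(\varphi)=\frac t8\sin2\varphi-\frac{t(t-2)}{64}\sin4\varphi$. Taylor expansion gives
$$\mathbb E|\zeta_+/\zeta|^t=1+\delta^2\omega^2\Big(\frac{t(t+2)}{16}+F'(\varphi)\Big)+O(\omega^3).$$
The quantity $\mathcal V=|\zeta|^t(1-\delta^2\omega F(\varphi))$ is comparable to $|\zeta|^t$ for small $\omega$. The mean change in its second factor cancels the $F'$ term, so
$$\mathbb E[\mathcal V_+\mid\zeta]=\mathcal V\Big(1+\frac{t(t+2)}{16}\delta^2\omega^2+O(\omega^3)\Big).$$
All implied constants depend only on $\kappa$. The coefficient $t(t+2)/16$ vanishes at $t=-2$, and equals $-3/64$ at $t=-1/2$ and $t=-3/2$. Choose $\omega_1=c\delta^2$ so that the remainder is at most $\delta^2\omega^2/64$, and iterate.

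(c) By (5), $K_j\ge\kappa^{-1}\max\{1,\rho_{j-1}^2\}$. It therefore suffices to have the stated decay for $\mathbb E\rho_j^{-p}$ with some $p\in(0,1/2]$. For $\omega\le\omega_1$ this is (b).

Fix $\omega\in[\omega_1,3\sqrt\kappa]$. Let $\mathbf M,\mathbf M'$ correspond to two distinct points in the support of $\chi_1$. Then $\mathbf M^{-1}\mathbf M'$ and $\mathbf M'\mathbf M^{-1}$ are nontrivial unipotent matrices. Their fixed lines, spanned by $(0,1)$ and $(-\omega,1)$, are distinct. Hence the generated group is noncompact and preserves no finite set of lines.

Under these conditions Furstenberg's theorem states that $j^{-1}\mathbb E\log|\mathbf\Pi_jv|$ tends to a positive limit, uniformly in unit $v$ [17, Part A, Chapters II–III]. So for some $j_0$ we have $\mathbb E\log|\mathbf\Pi_{j_0}v|\ge1$ for all unit $v$ and all frequencies near $\omega$. This logarithm is bounded, so $\mathbb E|\mathbf\Pi_{j_0}v|^{-p}\le1-p/2$ there for small $p$. Iteration and compactness prove (c). $\square$

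*Proof of Lemma 2.3.2*: Let $z=x+iy$, let $n\in\{2L-1,2L\}$ with $n\ge0$, and let $\psi=(\mathbf J-z)^{-1}e_n$. By the spectral theorem,
$$\int\frac{y\,p_n^2\,d\mu}{|\omega-z|^2}=y\|\psi\|^2=\operatorname{Im}\psi_n .$$
Form vectors $V_j\in\mathbb C^2$ from $(\psi_{2j},\psi_{2j-1})$ by the rule (3). The three-term recurrence holds at all indices above $n$. Hence $|\psi_n|\le C|V_{L+1}|$, and $V_j=\mathbf M_j(z)V_{j-1}$ for $j\ge L+2$.

Put $A_j=\|\mathbf M_j(z)\cdots\mathbf M_{L+2}(z)\|$, with $A_{L+1}=1$. The determinants are one, so $|\psi_n|\le CA_j|V_j|$. Sum this over $L<j\le L+m$, where $m=\lceil1/y\rceil$, and apply Cauchy–Schwarz:
$$m^2|\psi_n|^2\le C\|\psi\|^2\sum_jA_j^2\le Cm|\psi_n|\sum_jA_j^2 .$$
Since $\rho_L^2\le\kappa(p_{2L-1}^2+p_{2L}^2)$, we may take $Y_L=Cm^{-1}\sum_jA_j^2$. Jensen's inequality and Lemma 2.3.1(a) give $\mathbb EY_L^4\le C$. $\square$

*Proof of Lemma 2.3.3*: For $s>0$ the transfer function is the convergent continued fraction
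$$\mathcal G(s)=\int\frac{s\,d\mu(\omega)}{s^2+\omega^2}=\cfrac1{s\chi_1+\cfrac1{s+\cfrac1{s\chi_2+\cdots}}}.$$
It decreases in each $\chi_j$. For constant compliance $\chi$ it solves $\mathcal G(s+\mathcal G)=1/\chi$. Hence $\mathcal G(s)\le\sqrt\kappa$ for all $s>0$, and $\mathcal G(s)\ge c$ for $s\le1$.

The first bound gives $\mu([-W,W])\le2W\mathcal G(W)\le CW$. A dyadic sum then gives, for $s\le W\le1$,
$$c\le\mathcal G(s)\le\mu([-W,W])/s+Cs/W .$$
Taking $s$ to be a small multiple of $W$ yields $\mu([-W,W])\ge cW$. Subtract the mass of $[-2\beta W,2\beta W]$ for small $\beta$, and use evenness. $\square$

## Appendix B: Counting the resonances

*Proof of Theorem 3.1.2*: Consider a bin $I=[\alpha,\alpha+a)$ with $\alpha\ge a$.

• **Bins with $\alpha>\delta^2/\Lambda$**

Take $L=\lceil\Lambda^4\rceil$. At most $2L$ bins contain a Gauss node. For every other bin, Theorem 2.2.1 gives
$$\min\{1,\mu(I)/w\}\le w^{-1/4}\big(K_L(\alpha)^{-1/4}+K_L(\alpha+a)^{-1/4}\big).$$
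At most $C/a$ bins meet $[0,2\sqrt\kappa]$. By Lemma 2.3.1(c), the bins without a node contribute at most $CC'\exp(\Lambda-c'\delta^4\Lambda^2)\le1$ in expectation, once $\Lambda$ is large. The total is at most $C\Lambda^4$.

• **Bins with $\alpha\le\delta^2/\Lambda$**

Write $\xi_\alpha=\xi(\alpha)$ and take $L=\lceil128\Lambda\xi_\alpha\rceil$. For large $\Lambda$ we have $\xi_\alpha\ge1$ and $2\alpha\le\omega_1$. On the closure of $I$ we have $\xi(\omega)\le\xi_\alpha$ and $L\omega^3\le C$. So Lemma 2.3.1(b) gives there, for $j\le L$,
$$\mathbb E\big[\rho_j^2/\rho_L^2\mid\chi_1,\dots,\chi_j\big]\le C,\qquad \mathbb E\rho_j^{-1/2}+\mathbb E\rho_j^{-3/2}\le Ce^{-j/(32\xi_\alpha)}. \tag{13}$$

*Step 1: most of $\mu_L$ lies on resonances.* Let $d(x)$ be the distance from an interior point $x\in I$ to the nearer endpoint. The reproducing property, (5), and the bound $\int\rho_L\,d\mu\le2\kappa$ give
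$$1=\int K_L(\omega,x)\,d\mu(\omega)\le\big(K_L(x)\mu(I)\big)^{1/2}+2\kappa\rho_L(x)/d(x).$$
Put $B=\{x\in I:\rho_L(x)>d(x)/(4\kappa)\}$. Then
$$\mu(I)\ge\frac1{4K_L(x)}\qquad(x\in I\setminus B). \tag{14}$$
By (13),
$$\mathbb E\mu_L(B)\le C\int_I\mathbb E\rho_L(x)^{-3/2}\,d(x)^{-1/2}\,dx\le Ce^{-4\Lambda}.$$

*Step 2: passing from $\mu$ to $\mu_L$.* By Theorem 2.2.1,
$$\mu(I)\le\mu_L(I\setminus B)+\Delta,\qquad \Delta=\mu_L(B)+K_L(\alpha)^{-1}+K_L(\alpha+a)^{-1}.$$
Step 1, (5) and (13) give $\mathbb E\Delta^{1/4}\le Ce^{-\Lambda}=Caw$.

Either $\mu(I)\le2\Delta$, or $\mu(I)\le2\mu_L(I\setminus B)$. In the second case we write $\min\{1,\mu(I)/w\}=\mu(I)\min\{1/\mu(I),1/w\}$ and apply (14). In both cases
$$\min\{1,\mu(I)/w\}\le(2\Delta/w)^{1/4}+C\int_I\frac{\min\{K_L(x),1/w\}}{\rho_L(x)^2}\,dx. \tag{15}$$
The first term has expectation at most $Ca$.

*Step 3: the integral.* Fix $x\in I$ and put $m=\lceil\xi_\alpha\rceil$. For $0\le l\le L/m$, let $S_l$ be the sum of $\rho_j^2$ over $lm\le j<(l+1)m$ with $j\le L$. By (13), $\mathbb E[S_l\rho_L^{-2}]\le Cm$.

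The inequality $s^{3/4}\le1+s$ gives
$$S_l^{3/4}\le m^{-1/4}\rho_{lm}^{-1/2}\big(m\rho_{lm}^2+S_l\big).$$
Multiply by $\rho_L^{-2}$. Apply the conditional bound in (13) to each term, and then the unconditional one. This gives
$$\mathbb E\big[S_l^{3/4}\rho_L^{-2}\big]\le Cm^{3/4}e^{-l/32}.$$
Now $\min\{K_L,1/w\}\le\kappa\sum_l\min\{S_l,w^{-1/4}S_l^{3/4}\}$. The integrand in (15) therefore has expectation at most
$$C\xi_\alpha\sum_{l\ge0}\min\big\{1,(w\xi_\alpha)^{-1/4}e^{-l/32}\big\}\le Cf(\alpha),\qquad f(\alpha)=\xi_\alpha\log\Big(2+\frac1{w\xi_\alpha}\Big).$$

Thus the bin contributes at most $Caf(\alpha)$ to $\mathbb EZ$. For $\alpha\ge W$ we have $f(\alpha)\le C(W/\alpha)^{3/2}f(W)$. Summing over $\alpha=qa\ge W$ gives at most $CWf(W)$, as required. $\square$

## Appendix C: Sparse approximation on a finite horizon

The argument turns a weak-type estimate into a correction on a small set by duality. This idea comes from Kislyakov's correction theorems [18]. We use the weak-type inequality for the discrete Hilbert transform [19]:
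$$\#\Big\{k\in\mathbb Z:\Big|\sum_{j\ne k}\frac{a_j}{j-k}\Big|>s\Big\}\le\frac Cs\sum_j|a_j|. \tag{16}$$

*Proof of Lemma 3.2.1*: Fix a smooth $\Psi$, supported in $(-\pi,\pi)$ and equal to one on $[0,1]$. The Fourier series of $\Psi(t/T)\hat\nu(t)$ gives, for $0\le t\le T$,
$$\hat\nu(t)=\sum_k\gamma_ke^{ikt/T},\qquad \gamma_k=\frac1{2\pi}\int\hat\Psi(\omega T-k)\,d\nu(\omega),\qquad \|\gamma\|_1\le C\nu(\mathbb R).$$
At the cost of an operator error $\varepsilon/2$, restrict $k$ to a finite set $\mathcal K$. For $d\in\mathbb C^{\mathcal K}$ define the norm
$$\|d\|_*=\sup_{x\in\mathbb R}\Big|\sum_k\frac{d_k}{1+i(x-k)}\Big|.$$
Discounting at rate $1/T$, as in [1], shows that causal convolution with $\sum d_ke^{ikt/T}$ has norm at most $eT\|d\|_*$ on $\mathcal L_2[0,T]$.

Put $\alpha=\varepsilon/(2eT)$, and let $d$ minimize $\|\gamma-d\|_1$ subject to $\|d\|_*\le\alpha$. The coefficients $\gamma-d$ then give the required accuracy. It remains to count the nonzero ones.

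By the minimax theorem there is $y$ with $\|y\|_\infty\le1$ and
$$\|\gamma-d\|_1=\operatorname{Re}\sum_ky_k\gamma_k-\alpha\|y\|',$$
where $\|\cdot\|'$ is the norm dual to $\|\cdot\|_*$. This has two consequences. First, $\|y\|'\le\|\gamma\|_1/\alpha$. Second, $\|\gamma-d\|_1\le\operatorname{Re}\sum y_k(\gamma_k-d_k)$, so $|y_k|=1$ whenever $\gamma_k\ne d_k$.

By the Hahn–Banach and Riesz theorems, there is a complex measure $\lambda$ of total variation $\|y\|'$ such that
$$y_k=\int\frac{d\lambda(x)}{1+i(x-k)}\qquad(k\in\mathcal K).$$
For $x\in[j,j+1)$, the kernel equals $1/(i(j-k))+O((1+|j-k|)^{-2})$, with the first term omitted when $j=k$. Thus, up to a factor of modulus one, $y$ is the discrete Hilbert transform of $a_j=\lambda([j,j+1))$ plus a sequence of $\ell^1$ norm at most $C\|y\|'$. By (16),
$$\#\{k:\gamma_k\ne d_k\}\le C\|y\|'\le CT\nu(\mathbb R)/\varepsilon .\qquad\square$$
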